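\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Causal Networks in Nearly Quadratic Time from Replicated Interventions of Unknown Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the computational cost of learning a discrete causal network from many interventions, each of which has unknown targets and supplies only a few independent samples. For $p$ vertices with at most $d$ parents each, the known general methods take time $p^{\Omega(d)}$. We give an algorithm that recovers every edge and its direction from $2^{O(d)}\log p$ interventions in time $2^{O(d)}p^2\log p$, when a constant fraction of the vertices is manipulated. It assumes neither faithfulness nor generic parameters. We first treat interventions that set their targets to constants. Here four samples per intervention suffice, or three for non-binary variables, and the design may be any unknown design that satisfies a covering condition. Next we treat hard or soft interventions drawn from a known random design, for which two samples suffice. Finally we show that, for the same random design, learning from pooled data is as hard as learning sparse parities with noise. So is learning from interventions that fix only a few variables, even if their targets are known.
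\end{abstract}

\section{Introduction}

A causal network is described by a directed acyclic graph (DAG), and learning this graph from observational data meets two obstacles. The first is statistical: causal influences may cancel, so the usual methods assume faithfulness, and they recover only a Markov equivalence class \citep{sgs}. The second is computational. For $p$ vertices with at most $d$ parents each, these methods examine $p^{\Omega(d)}$ sets in the worst case. This cost is believed to be unavoidable, because a vertex may be a noisy parity of its parents \citep{blum,valiant}. Interventions with known targets help to orient edges \citep{hauser} and to weaken faithfulness \citep{mazaheri}.

Drugs and changes of environment often act on targets that we do not know. For this case, \citet{eaton} give an exact Bayesian method for small networks. \citet{mooij}, \citet{squires} and \citet{jaber} identify equivalence classes under faithfulness assumptions, and \citet{xu} use mixed-integer programming. \citet{hegeng} consider the case in which there are many interventions but each has a small sample. They pool the data and prove, under a faithfulness assumption, that the subgraph on the vertices which are never manipulated can be learned. They name identifiability and the learning of large networks as unresolved issues. Pooled interventions have since been separated for a given network \citep{kumar21} and for linear Gaussian models \citep{kumar24}. \citet{guo} show that two samples per environment identify the DAG if the mechanisms vary independently and the distribution of the samples is faithful. To our knowledge, when the learner does not choose the interventions, no earlier method learns arbitrary discrete networks in time $f(d)\,p^{O(1)}$ for any function $f$.

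In this paper, we show that both obstacles disappear in the small-sample regime of He and Geng, provided that the interventions have many targets and that the samples of each intervention are kept together. The whole DAG can then be learned from $2^{O(d)}\log p$ samples in time $2^{O(d)}p^2\log p$. The time is polynomial even for $d=O(\log p)$. Every vertex may be manipulated, paths may cancel exactly, and a vertex may have any number of children. We also exhibit a design under which two samples per intervention give these bounds, while pooled data leave the problem as hard as noisy parity. The algorithm never finds the targets. It simulates interventions on the vertices that it has already learned, and it estimates the average of a \emph{squared} causal effect over the unknown interventions. Such an average admits no cancellation.

Several ingredients come from elsewhere. Dependent or heterogeneous samples are known to overcome the parity barrier for Boolean functions \citep{bshouty,arpe}, as does smoothing of the distribution \citep{chandra}. The closest work is that of \citet{gaitonde}, who learn undirected models of bounded degree from Glauber dynamics with observed update sites. They also estimate a squared influence from repeated observations. Inverse probability weighting is standard \citep{robins}, and our covering condition resembles that of \citet{acharya} for known targets. Our test of a parent set uses the invariance principle \citep{peters}, and the top-down ordering follows methods for models with equal variances \citep{chen}.

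Section \ref{sec:model} introduces the model and two settings for the interventions. Section \ref{sec:learn} presents the algorithm and proves its correctness. Section \ref{sec:limits} gives the lower bounds, and Section \ref{sec:disc} discusses what remains open.

\section{Causal network model and interventions with small samples}\label{sec:model}

In this section, we fix the notation for the network and then describe the interventions and the data.

\subsection{Causal network model}

Let $G$ be a causally sufficient DAG on $V=\{1,\dots,p\}$. Each variable $x_v$ takes values in $[q]=\{1,\dots,q\}$, where $q\ge2$. Each parent set $\pa(v)$ has at most $d$ elements, where $d\ge1$. Without intervention, the joint distribution is
\[
P(x)=\prod_{v\in V}\theta_v(x_v\mid x_{\pa(v)}).
\]
We call $\theta_v$ the \emph{natural mechanism} of $v$. In place of faithfulness, we assume only that every edge matters in some context.

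\begin{assumption}\label{as:edge}
There is $\beta>0$ such that, for every edge $u\to v$, there are a value $b$ and two configurations $z,z'$ of $\pa(v)$ which differ only at $u$ and satisfy $|\theta_v(b\mid z)-\theta_v(b\mid z')|\ge\beta$.
\end{assumption}

\subsection{Interventions with unknown targets}

There are $m$ interventions. The $j$th has an unknown target set $M_j$ and mechanisms $\theta^j_v(x_v\mid x_{\pa(v)})$, with $\theta_v^j=\theta_v$ for $v\notin M_j$. For a set $S$, a configuration $s$ of $S$ and a vertex $v\notin S$, let
\begin{equation}\label{eq:do}
P_j^v(b\mid\Do(s))=\sum_{x:\ x_S=s,\ x_v=b}\ \prod_{u\notin S}\theta_u^j(x_u\mid x_{\pa(u)}).
\end{equation}
This is the probability that $x_v=b$ if $x_S$ were set to $s$ on top of the $j$th intervention.

Each intervention supplies $n$ samples from $\prod_v\theta^j_v$. Given the interventions, all $mn$ samples are independent. We call the list $Y_v^j\in[q]^n$ of the $n$ observed values of $x_v$ the \emph{word} at $v$, and we write $y^k$ for the $k$th letter of a word $y$. The learner sees only the arrays $Y^j=(Y_v^j)_{v\in V}$, and knows $d$ and the constants in the assumptions.

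In the first setting the interventions are fixed and unknown, and their targets may depend on one another in any way.

\begin{assumption}[Setting I: unknown design]\label{as:one}
We have $n=4$ if $q=2$, and $n=3$ if $q\ge3$. For some $\alpha,\gamma>0$:
\begin{enumerate}
\item[(a)] every intervention sets each of its targets to a constant;
\item[(b)] $\theta_v(b\mid z)\ge\gamma$ for all $v,b,z$;
\item[(c)] for all disjoint $W,U\subseteq V$ with $|W|\le d$ and $|U|\le d+1$, and every configuration $z$ of $W$, at least $\alpha m$ interventions set $x_W$ to $z$ and have no target in $U$.
\end{enumerate}
\end{assumption}

Condition (c) strengthens the conservativeness of \citet{hauser} and \citet{hegeng}, which is the case $W=\emptyset$, $|U|=1$. The targets cannot be read from the data, since an unmanipulated vertex also shows a constant word with probability at least $q^{1-n}$.

In the second setting the interventions may be soft, and the natural mechanisms may be deterministic. An intervention passes the natural output of $v$ through a random $q\times q$ stochastic matrix $R_v^j$:
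\[
\theta_v^j(b\mid z)=\sum_a\theta_v(a\mid z)R_v^j(a,b).
\]
The identity matrix $I$ leaves $v$ alone, and a matrix with equal rows is a hard intervention.

\begin{assumption}[Setting II: known random design]\label{as:two}
We have $n=2$. The matrices $R_v^j$ are unobserved and independent, their laws do not depend on $j$, and $\Pr(R_v^j=I)\ge2/3$. For some $\gamma,\Lambda>0$:
\begin{enumerate}
\item[(a)] the $q^2\times q^2$ matrices $\Gamma_v=\E[R_v^j\otimes R_v^j]$ are known;
\item[(b)] $\E[\theta_v^j(b\mid z)\,\theta_v^j(b'\mid z')]\ge\gamma$ for all $v,b,b',z,z'$;
\item[(c)] for every $v$ and $a\in[q]$, there is a real function $\phi_{v,a}$ of $R_v^j$ such that $\E[\phi_{v,a}^2]\le\Lambda$ and every row of $\E[\phi_{v,a}R_v^j]$ is the point mass at $a$.
\end{enumerate}
\end{assumption}

Condition (c) says that setting $x_v$ to a constant is a linear combination of interventions which do occur. Summing a row gives $\E[\phi_{v,a}]=1$, and hence $\Lambda\ge1$.

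\medskip
\noindent\textbf{Example 1.} Let each intervention independently choose $r$ targets uniformly at random and set them to uniformly random constants. Suppose that $\rho p\le r\le(1-\rho)p$ and $p\ge2d/\rho$. Each pattern in Assumption \ref{as:one}(c) then has probability at least $2\alpha:=(\rho/2)^{2d+1}q^{-d}$. By the Chernoff bound and a union bound, condition (c) holds with probability at least $1-\delta$ once $m$ exceeds a constant multiple of $\alpha^{-1}d\log(pq/\delta)$. If each vertex is instead a target independently with probability $\varepsilon$, the same holds with $2\alpha=(\varepsilon/q)^d(1-\varepsilon)^{d+1}$.

For Setting II, let each vertex be a target independently with probability $\varepsilon\le1/3$. A target receives $R=(1-\sigma)I+\sigma\one\pi^{\top}$, where $\sigma\in(0,1]$ is the strength of the intervention and $\pi$ is uniform on the probability simplex. Since $\E[\pi_a\pi_b]=(1+\one\{a=b\})/(q^2+q)$, condition (b) holds with $\gamma=\varepsilon\sigma^2/(q^2+q)$, whatever the natural mechanisms are. Take $\phi_{v,a}=((q^2+q)\pi_a-q)/(\varepsilon\sigma)$ if $v$ is a target, and $\phi_{v,a}=-(1-\sigma)/(\sigma(1-\varepsilon))$ otherwise. This gives (c) with $\Lambda=2q^4/(\varepsilon\sigma^2)$.

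\section{Causal structure learning from replicated interventions}\label{sec:learn}

Section \ref{sec:alg} presents one algorithm for both settings. Section \ref{sec:pop} shows that its two statistics reveal the graph, and Section \ref{sec:main} bounds its sample size and running time.

\subsection{The reweighting method for causal structure learning}\label{sec:alg}

We use the following notation, in which $y$ is a word and $y_{\pa}$ is a list of words at the parents of $u$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}\hline
 & Setting I & Setting II\\ \hline
average $\langle f_j\rangle$ & $m^{-1}\sum_jf_j$ & $\E[f_j]$\\
admissible words & non-constant words & all words\\
$\omega_j(S)$ & $\one\{S\cap M_j=\emptyset\}$ & $1$\\
kernel $K_u(y\mid y_{\pa})$ & $\prod_{k=1}^n\theta_u(y^k\mid y_{\pa}^k)$ & $\E\prod_{k=1}^2\theta^j_u(y^k\mid y_{\pa}^k)$\\
$\kappa$ & $\gamma^4$ & $\gamma$\\
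$\lambda$ & $\alpha\gamma^3$ & $\gamma^{d+1}$\\
$\tau$ & $\alpha^2\beta^2\gamma^4/q^2$ & $\beta^2/(4\Lambda^d)$\\ \hline
\end{tabular}
\end{center}

In both settings $K_u\ge\kappa$. Let $y_S$ be a list of admissible words at the vertices of $S$, let $v\notin S$, and let $c=(c_1,\dots,c_l)$ with $l\le n$. Define
\begin{align}
H_v(c\mid y_S)&=\Big\langle\omega_j(S)\prod_{k=1}^lP_j^v(c_k\mid\Do(y_S^k))\Big\rangle,\label{eq:H}\\
Z_j&=\frac{\one\{Y_S^j=y_S,\ Y_v^j\text{ begins with }c\}}{\prod_{u\in S}K_u(y_u\mid Y^j_{\pa(u)})}.\label{eq:Z}
\end{align}
The next lemma shows that $H_v$ can be estimated once the parents and kernels of the vertices in $S$ are known. Nothing needs to be known about $v$ or about the targets.

\begin{lemma}\label{lem:weight}
In both settings, $\E[m^{-1}\sum_jZ_j]=H_v(c\mid y_S)$.
\end{lemma}

\begin{proof}
In Setting I, fix $j$. If $S$ contains a target, the word at that target is constant, so $Z_j=0=\omega_j(S)$. Otherwise, the law of $Y^j$ is $\prod_u\prod_k\theta_u^j(y_u^k\mid y_{\pa(u)}^k)$, and its factor at each $u\in S$ equals $K_u$. The denominator of \eqref{eq:Z} cancels these factors. The remaining sum factorizes over $k$. The $k$th factor is $P_j^v(c_k\mid\Do(y_S^k))$ for $k\le l$, and it is $1$ for $k>l$.

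In Setting II, the law of $Y^j$ is $\prod_uK_u$ because the matrices are independent. The denominator again cancels the factors at $S$. We write the rest as $\prod_{u\notin S}K_u=\E\prod_{u\notin S}\prod_k\theta_u^j$ and sum inside the expectation as before.
\end{proof}

For each pair $a,a'\in[q]$, fix an admissible word $[a,a']$ that begins with $a,a'$. In Setting I we obtain one by appending letters different from $a$. For a configuration $s$, we form $[s,s]$ vertex by vertex. We now define two statistics.

The first is the \emph{mean squared effect} of $u$ on $v$ when $S$ is held fixed. For distinct $u,v\notin S$, let
\begin{equation}\label{eq:D}
D(u,v\mid S)=\max_{s,\,a\ne a',\,b}\Big\langle\omega_j(S\cup\{u\})\big\{P_j^v(b\mid\Do(s,a))-P_j^v(b\mid\Do(s,a'))\big\}^2\Big\rangle,
\end{equation}
where $a,a'$ are values of $x_u$. Expanding the square shows that each average in \eqref{eq:D} is a signed sum of the four numbers $H_v(b,b\mid[s,s],[a_1,a_2])$ with $a_1,a_2\in\{a,a'\}$. The sign is positive exactly when $a_1=a_2$.

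The second statistic, $T(v\mid S)$, tests whether $S$ contains all parents of $v$. In Setting I, given $b\ne b'$, let $e=(1,2)$ if $q=2$, and let $e$ be a fixed letter outside $\{b,b'\}$ if $q\ge3$. For $a,a'\in\{b,b'\}$, the word $(a,a',e)$ then has length $n$ and is not constant. Put $N(a,a')=H_v(a,a',e\mid[s,s])$ and
\begin{equation}\label{eq:T1}
T(v\mid S)=\max_{s,\,b\ne b'}\big\{N(b,b)N(b',b')-N(b,b')^2\big\}.
\end{equation}
In Setting II, we can write $\Gamma_v=\frac23I+\frac13\Gamma'$ with $\Gamma'$ stochastic. Thus
\begin{equation}\label{eq:inv}
\|x\Gamma_v\|_1\ge\tfrac13\|x\|_1\quad\text{for every row vector }x,
\end{equation}
and $\Gamma_v$ is invertible. Regard $H_v(\cdot,\cdot\mid[s,s])$ as a row vector of length $q^2$. Put $N=H_v(\cdot,\cdot\mid[s,s])\,\Gamma_v^{-1}$ and
\begin{equation}\label{eq:T2}
T(v\mid S)=\max_{s,\,b}\Big\{N(b,b)-\Big(\sum_{b'}N(b,b')\Big)^2\Big\}.
\end{equation}

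Once $\pa(u)$ has been found, we estimate $K_u$ directly from the data. In Setting I, we substitute into $K_u$ the ratio
\begin{equation}\label{eq:theta}
\hat\theta_u(b\mid z)=\frac{\#\{j:\ (Y^j_{\pa(u)})^1=z,\ Y_u^j\text{ begins with }(b,1,2)\}}{\sum_{a}\#\{j:\ (Y^j_{\pa(u)})^1=z,\ Y_u^j\text{ begins with }(a,1,2)\}}.
\end{equation}
In Setting II, $\hat K_u$ is the empirical conditional distribution of $Y_u$ given $Y_{\pa(u)}$. Let $\hat H_v$ be the average of \eqref{eq:Z} over $j$, with $\hat K_u$ in place of $K_u$. We obtain $\hat D$ and $\hat T$ by using $\hat H_v$ in place of $H_v$. Algorithm \ref{alg} gives the method.

\begin{algorithm}[h]
\caption{Structural learning by reweighting replicated samples}\label{alg}
\KwIn{$Y^1,\dots,Y^m$; the numbers $d,\tau$; in Setting II, the matrices $\Gamma_v$.}
\KwOut{A parent set for each vertex.}
Let $A$ be an empty list, and let $Q=V$.\\
\While{$Q\neq\emptyset$}{
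Remove a vertex $v$ from $Q$, and let $S=\emptyset$.\\
\While{$|S|<d$ and some $u\in A\setminus S$ has $\hat D(u,v\mid S)>\tau/2$}{
Add to $S$ the one such $u$ that comes last in $A$.}
\If{$\hat T(v\mid S)\le\tau/2$}{
Record $S$ as the parent set of $v$, append $v$ to $A$, and compute $\hat K_v$.\\
Add to $Q$ every $w\notin A$ with $\hat D(v,w\mid\emptyset)>\tau/2$.}
}
\Return{the recorded parent sets}
\end{algorithm}

\subsection{Identification without faithfulness}\label{sec:pop}

The algorithm relies on three properties.
\begin{enumerate}
\item[(P1)] If every directed path from $u$ to $v$ meets $S$, then $D(u,v\mid S)=0$.
\item[(P2)] If $u\in\pa(v)$ and $S\subseteq\pa(v)\setminus\{u\}$, then $D(u,v\mid S)\ge\tau$.
\item[(P3)] Let $|S|\le d$ and $v\notin S$. Then $T(v\mid S)=0$ if $\pa(v)\subseteq S$, and $T(v\mid S)\ge\tau$ otherwise.
\end{enumerate}
Property (P1) holds in both settings. Indeed, $u$ is not an ancestor of $v$ after the edges into $S$ are deleted, so $P_j^v(b\mid\Do(s,a))$ does not depend on $a$.

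\begin{lemma}\label{lem:one}
Under Assumptions \ref{as:edge} and \ref{as:one}, properties (P2) and (P3) hold.
\end{lemma}

\begin{proof}
For (P2), take $z,z',b$ from Assumption \ref{as:edge} for the edge $u\to v$. Let $s=z_S$ and $W=\pa(v)\setminus(S\cup\{u\})$. At least $\alpha m$ interventions set $x_W$ to $z_W$ and have no target in $S\cup\{u,v\}$. For each of them, with $a=z_u$ and $a'=z'_u$, the difference in \eqref{eq:D} is $\theta_v(b\mid z)-\theta_v(b\mid z')$. All other terms of the average are nonnegative. Hence $D(u,v\mid S)\ge\alpha\beta^2\ge\tau$.

For (P3), fix $s$ and $b\ne b'$, and write $y_S=[s,s]$. Put
\[
g_j=P_j^v(\cdot\mid\Do(s)),\qquad h_j=\omega_j(S\cup\{v\})\prod_{k=3}^nP_j^v(e_{k-2}\mid\Do(y_S^k)).
\]
An intervention that targets $v$ contributes nothing to $N(a,a')$, because $(a,a',e)$ is not constant. Therefore $N(a,a')=\langle h_jg_j(a)g_j(a')\rangle$ for $a,a'\in\{b,b'\}$. Lagrange's identity gives
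\begin{equation}\label{eq:lagrange}
N(b,b)N(b',b')-N(b,b')^2=\frac1{2m^2}\sum_{i,j}h_ih_j\big\{g_i(b)g_j(b')-g_i(b')g_j(b)\big\}^2.
\end{equation}
If $\pa(v)\subseteq S$, then $g_j=\theta_v(\cdot\mid s_{\pa(v)})$ whenever $h_j>0$, and \eqref{eq:lagrange} vanishes.

Otherwise, choose $u\in W:=\pa(v)\setminus S$, and take $z,z',b$ for the edge $u\to v$. Choose $s$ to agree with $z$, and hence with $z'$, on $S\cap\pa(v)$. Write $g=\theta_v(\cdot\mid z)$ and $g'=\theta_v(\cdot\mid z')$. Since
\[
\sum_{b'}\{g(b)g'(b')-g(b')g'(b)\}=g(b)-g'(b),
\]
the term for some $b'\ne b$ has absolute value at least $\beta/q$. Among the interventions with no target in $S\cup\{v\}$, let $J$ be the set of those that set $x_W$ to $z_W$, and let $J'$ be the set of those that set it to $z'_W$. These sets are disjoint, and each has at least $\alpha m$ elements. We have $g_j=g$ on $J$, $g_j=g'$ on $J'$, and $h_j\ge\gamma^2$ on both. The pairs in $J\times J'$ and $J'\times J$ thus contribute at least $\alpha^2\gamma^4\beta^2/q^2=\tau$ to \eqref{eq:lagrange}.
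\end{proof}

In Setting II, it may be that no intervention fixes the other parents. We reach such an intervention by linear extrapolation.

\begin{lemma}\label{lem:two}
Under Assumptions \ref{as:edge} and \ref{as:two}, properties (P2) and (P3) hold.
\end{lemma}

\begin{proof}
For $W\subseteq\pa(v)$ and a configuration $z$ of $\pa(v)$, let $\Phi_z=\prod_{w\in W}\phi_{w,z_w}(R_w^j)$. By independence, $\E[\Phi_z]=1$ and $\E[\Phi_z^2]\le\Lambda^d$. Expression \eqref{eq:do} is linear in each mechanism that occurs in it. Suppose that no vertex of $W$ is held fixed in \eqref{eq:do}. Then multiplying it by $\Phi_z$ and integrating over $(R_w^j)_{w\in W}$ replaces each $\theta_w^j$, $w\in W$, by the point mass at $z_w$.

For (P2), take $z,z',b$ for the edge $u\to v$. Let $W=\pa(v)\setminus(S\cup\{u\})$ and
\[
F=P_j^v(b\mid\Do(z_S,z_u))-P_j^v(b\mid\Do(z_S,z'_u)).
\]
After the replacement, all parents of $v$ are fixed. Hence
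\[
\E\big[\one\{R_v^j=I\}\,\Phi_zF\big]=\Pr(R_v^j=I)\,\{\theta_v(b\mid z)-\theta_v(b\mid z')\}.
\]
The Cauchy--Schwarz inequality gives $D(u,v\mid S)\ge\E[F^2]\ge\frac49\beta^2\Lambda^{-d}\ge\tau$.

For (P3), let $g_j$ be the row vector $P_j^v(\cdot\mid\Do(s))$ computed with $\theta_v$ in place of $\theta_v^j$. Then $P_j^v(\cdot\mid\Do(s))=g_jR_v^j$, and $g_j$ is independent of $R_v^j$. It follows that $H_v(\cdot,\cdot\mid[s,s])=\E[g_j\otimes g_j]\,\Gamma_v$. Thus $N=\E[g_j\otimes g_j]$, and
\[
T(v\mid S)=\max_{s,b}\operatorname{Var}g_j(b).
\]
If $\pa(v)\subseteq S$, then $g_j$ is not random, and $T(v\mid S)=0$. Otherwise, choose $u\in W:=\pa(v)\setminus S$, take $z,z',b$ for the edge $u\to v$, and let $s$ agree with $z$ on $S\cap\pa(v)$. The same replacement gives $\E[\Phi_zg_j(b)]=\theta_v(b\mid z)$, and likewise for $z'$. Since $\E[\Phi_z-\Phi_{z'}]=0$, we obtain
\[
\beta\le|\operatorname{Cov}(\Phi_z-\Phi_{z'},\,g_j(b))|\le2\Lambda^{d/2}\{\operatorname{Var}g_j(b)\}^{1/2}.
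\]
Hence $T(v\mid S)\ge\tau$.
\end{proof}

\subsection{Sample size and running time}\label{sec:main}

No estimated kernel depends on another estimated kernel. For this reason the errors do not accumulate along the graph.

\begin{lemma}\label{lem:est}
There is an absolute constant $C$ for which the following holds in both settings. Let $0<\delta<1$ and
\begin{equation}\label{eq:m}
m\ge C\,d^3q^4\,\tau^{-2}\lambda^{-2}\kappa^{-2d}\log(pq/\delta),
\end{equation}
and let every $\hat K_u$ be computed with the true parent set. Then, with probability at least $1-\delta$, all $\hat D(u,v\mid S)$ with $|S|<d$ and all $\hat T(v\mid S)$ with $|S|\le d$ are within $\tau/4$ of their true values.
\end{lemma}

\begin{proof}
Put $\eta=\tau/(48q^2)$ and $\zeta=\eta\lambda\kappa^d/(80d)$. Consider the relative frequencies in the numerators and denominators of the estimated kernels. Consider also the averages of $\kappa^dZ_j$, formed with the true kernels, for all $v,c,y_S$ with $|S|\le d$. There are at most $(2pq)^{4(d+1)}$ of these quantities, and each is an average of $m$ independent variables in $[0,1]$. By Hoeffding's inequality and \eqref{eq:m}, with probability at least $1-\delta$ they are all within $\zeta$ of their means. We work on this event.

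In Setting I, only interventions that leave $u$ alone can be counted in \eqref{eq:theta}. The samples of an intervention are independent, so the mean of the numerator is $\theta_u(b\mid z)$ times the mean of the denominator. Assumption \ref{as:one}(c) with $W=\pa(u)$ and $U=\{u\}$ shows that both means are at least $\alpha\gamma^3m=\lambda m$. In Setting II, the ratio of the means is $K_u$. Generating the words in a topological order shows that any prescribed words at $d+1$ or fewer vertices have probability at least $\gamma^{d+1}=\lambda$.

Thus each frequency has relative error at most $\zeta/\lambda\le1/(80d)$. A product of at most $d$ estimated kernels has at most $4d$ frequencies in its numerator and at most $4d$ in its denominator. Replacing the true kernels by their estimates therefore multiplies each $Z_j$ by a factor within $10d\zeta/\lambda$ of $1$. By Lemma \ref{lem:weight}, the average of the $Z_j$ is within $\zeta\kappa^{-d}\le\eta/2$ of $H_v\in[0,1]$, and so it is at most $2$. Since $Z_j\ge0$, we get
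\[
|\hat H_v-H_v|\le\eta/2+20d\zeta/\lambda\le\eta.
\]
The error in \eqref{eq:D} is then at most $4\eta$, and the error in \eqref{eq:T1} is at most $6\eta$. In Setting II, \eqref{eq:inv} bounds the $\ell_1$ error in $N$ by $3q^2\eta$, so the error in \eqref{eq:T2} is at most $12q^2\eta$. All three bounds are at most $\tau/4$.
\end{proof}

A vertex can have many ancestors, but only a few of them can have a large effect on it.

\begin{lemma}\label{lem:bessel}
In both settings, $\sum_{u\ne v}D(u,v\mid\emptyset)^2\le4/\kappa$ for every $v$.
\end{lemma}

\begin{proof}
Let $Y=Y^j$ with $j$ chosen uniformly at random. For each $u\ne v$, let $a,a',b_u$ attain the maximum in $D(u,v\mid\emptyset)$, and put
\[
\xi_u=\sum_{a_1,a_2\in\{a,a'\}}(-1)^{\one\{a_1\ne a_2\}}\,\frac{\one\{Y_u=[a_1,a_2]\}}{K_u([a_1,a_2]\mid Y_{\pa(u)})}.
\]
Condition on the index $j$ and on the words that precede $u$ in a topological order. If $u$ is a target in Setting I, then $\xi_u=0$. In every other case $Y_u$ has conditional law $K_u$, so $\xi_u$ has conditional mean $0$ and conditional second moment at most $4/\kappa$. The $\xi_u$ are therefore orthogonal.

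Let $B_b$ be the event that $Y_v$ begins with $(b,b)$. Lemma \ref{lem:weight} gives $D(u,v\mid\emptyset)=\E[\xi_u\one_{B_{b_u}}]$. By Bessel's inequality,
\[
\sum_{u:\,b_u=b}D(u,v\mid\emptyset)^2\le(4/\kappa)\Pr(B_b).
\]
The events $B_b$ are disjoint, so summing over $b$ proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:edge} hold and let $0<\delta<1$. Suppose that, for a sufficiently large absolute constant $C$, either
\begin{enumerate}
\item Assumption \ref{as:one} holds and $m\ge C\,d^3q^8\alpha^{-6}\beta^{-4}\gamma^{-8d-14}\log(pq/\delta)$, or
\item Assumption \ref{as:two} holds and $m\ge C\,d^3q^4\Lambda^{2d}\beta^{-4}\gamma^{-4d-2}\log(pq/\delta)$.
\end{enumerate}
Then, with probability at least $1-\delta$, Algorithm \ref{alg} returns the DAG $G$ and uses $O(p^2md^3\kappa^{-1}\tau^{-2})$ arithmetic operations.

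In particular, if $q,\beta,\gamma,\Lambda$ are constants and $\alpha\ge2^{-O(d)}$, then $2^{O(d)}\log(p/\delta)$ samples and $2^{O(d)}p^2\log(p/\delta)$ operations suffice.
\end{theorem}

\begin{proof}
Each bound on $m$ implies \eqref{eq:m}, and we work on the event of Lemma \ref{lem:est}. We show by induction that every vertex of $A$ has its true parent set recorded and comes after all of its parents in $A$. As long as this holds, every statistic computed by the algorithm is covered by Lemma \ref{lem:est}. A true value of $0$ then falls below the threshold $\tau/2$, and a true value of at least $\tau$ falls above it.

Suppose that $v$ is removed from $Q$. If $\pa(v)\not\subseteq A$, then the set $S\subseteq A$ found by the inner loop misses a parent. By (P3), $v$ is not appended.

Now suppose that $\pa(v)\subseteq A$. We claim that the inner loop adds exactly the parents of $v$, from the last in $A$ to the first. Assume that $S$ consists of the last $|S|$ parents, and let $u^*$ be the last parent outside $S$. By (P2), $u^*$ passes the threshold. Let $u\in A\setminus S$ come after $u^*$. A directed path from $u$ to $v$ enters $v$ from a parent $w$, which is either $u$ or a descendant of $u$. So $w$ comes after $u^*$, and hence $w\in S$. By (P1), $u$ does not pass the threshold, and the loop adds $u^*$. Once $S=\pa(v)$, either $|S|=d$ or no vertex passes the threshold, again by (P1). This proves the claim. By (P3), $v$ is appended with its true parent set, which completes the induction.

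A vertex $w$ is added to $Q$ after the start only when a vertex $v$ with $D(v,w\mid\emptyset)>\tau/4$ is appended. By Lemma \ref{lem:bessel}, this happens at most $64/(\kappa\tau^2)$ times for each $w$. Hence the algorithm stops.

Suppose that it stops with $A\ne V$, and take $v\notin A$ with $\pa(v)\subseteq A$. If $v$ has no parents, it was in $Q$ at the start. Otherwise, by (P2), it was put in $Q$ when its last parent was appended. In both cases $v$ was examined at a time when $\pa(v)\subseteq A$, and so it was appended. This is a contradiction, and the output is $G$.

One value of $\hat D$ or $\hat T$, or one kernel, takes a single pass through the data. It costs $O(md^2)$ operations, since by \eqref{eq:m} the work on the tables is $O(m)$. The updates of $Q$ need at most $p^2$ values. There are $O(p/(\kappa\tau^2))$ removals from $Q$, and each needs at most $dp+1$ values. This gives the stated bound.
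\end{proof}

\noindent\textbf{Remark.} If a causal order is given, we can run the inner loop once for each vertex in that order and omit the test $T$. In Setting I, $n=3$ then suffices for $q=2$ as well. In Setting II, the matrices $\Gamma_v$ need not be known, because they are used only in $T$.

\section{Limits of pooled data and of small interventions}\label{sec:limits}

In this section, we show that both replication and large target sets are needed. We take $q=2$ and write the values as $\pm1$.

For $S\subseteq\{1,\dots,p-1\}$ with $|S|=d$, let $\chi_S=\prod_{u\in S}x_u$. In the network $\mathcal N_S$, the variables $x_1,\dots,x_{p-1}$ are independent and uniform, and $x_p=\chi_S$ with probability $3/4$ given them. Finding $S$ from observational samples of $\mathcal N_S$ is the problem of \emph{learning sparse parities with noise}. The best known algorithms for it take time $p^{\Omega(d)}$ \citep{valiant}, and this is widely conjectured to be necessary.

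Fix $0<\varepsilon\le1/3$. In the design $\mathcal D_\varepsilon$, each vertex is a target independently with probability $\varepsilon$, and each target is set to a uniformly random constant. Under this design, $\mathcal N_S$ satisfies Assumptions \ref{as:edge} and \ref{as:two} with $\beta=1/2$, $\gamma=1/24$ and $\Lambda=2/\varepsilon$. By Example 1, it also satisfies conditions (a)--(c) of Assumption \ref{as:one} with high probability.

A \emph{statistical query} of tolerance $t$ returns the mean of a chosen function with values in $[-1,1]$, up to an arbitrary error of at most $t$. The query bound below follows the argument of \citet{blum}.

\begin{theorem}\label{thm:lower}
Suppose that the learner knows the design and a causal order.
\begin{enumerate}
\item An algorithm that learns the networks $\mathcal N_S$ from observational data and from independent samples of the pooled distribution of $\mathcal D_\varepsilon$ (the case $n=1$) also learns sparse parities with noise, with the same number of samples and constant extra time per sample. Unconditionally, a deterministic algorithm that uses statistical queries of tolerance $t$ to these two distributions needs at least $t^2\{\binom{p-1}{d}-1\}$ queries.
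\item Suppose that an algorithm learns the networks $\mathcal N_S$ from interventions that each set at most $r$ variables to constants. It may choose these interventions adaptively and take any number of samples from each. Then it learns sparse parities with noise, using on average at most $2^r$ observational samples for each sample that it requests.
\item Under $\mathcal D_\varepsilon$, for any $n$, an algorithm that recovers with probability at least $1/2$ every binary network with at most $d$ parents per vertex, $\beta=1/4$ and $\theta_v\ge1/4$ needs
\[
mn\ge2^{d+1}\log\Big\{\tfrac14\tbinom{p-1}{d}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, both distributions have the form $2^{-p}(1+\rho\,x_p\chi_S)$. We have $\rho=1/2$ for the observational distribution and $\rho=(1-\varepsilon)/2$ for the pooled one. An observational sample becomes a pooled sample if we replace $x_p$ by a fair coin with probability $\varepsilon$. This gives the reduction.

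Now answer each query $f$ by its mean under the uniform distribution. The error under $\mathcal N_S$ is $\rho$ times the Fourier coefficient of $f$ at $S\cup\{p\}$. By Parseval's identity, it exceeds $t$ in absolute value for at most $t^{-2}$ sets $S$. After fewer than the stated number of queries, at least two sets are consistent with all answers.

For part 2, the variables $x_1,\dots,x_{p-1}$ are independent roots, so setting some of them is the same as conditioning on them. We draw observational samples until the targeted roots have the requested values, and we overwrite $x_p$ if it is a target. The expected number of draws is at most $2^r$.

For part 3, keep the uniform roots. Let $x_p=1$ with probability $3/4$ if $x_u=1$ for all $u\in S$, and with probability $1/2$ otherwise. Reveal the interventions to the learner, and compare this network with the one in which $x_p$ is always a fair coin. A sample contributes to the Kullback--Leibler divergence only if $x_u=1$ for all $u\in S$. Averaged over the design, this event has probability $2^{-d}$, and the contribution is then at most $1/4$. For a uniformly random $S$, the mutual information between $S$ and the data is thus at most $mn2^{-d-2}$. Fano's inequality gives $\frac12\log\binom{p-1}{d}\le mn2^{-d-2}+\log2$, which is the stated bound.
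\end{proof}

Under $\mathcal D_\varepsilon$ and the parity conjecture, two is therefore the exact number of samples per intervention at which learning in time $2^{O(d)}p^{O(1)}$ becomes possible. For statistical queries the separation needs no conjecture, since Algorithm \ref{alg} uses the pairs only through averages of bounded functions. Part 3 shows that the sample size in Theorem \ref{thm:main} must be exponential in $d$ and logarithmic in $p$.

The next example shows that two samples do not suffice when the design is unknown.

\medskip
\noindent\textbf{Example 2.} Consider $x_1\to x_2$, where $x_1$ is uniform and $x_2=x_1$ with probability $3/4$. Let $x_1$ and $x_2$ be targets independently with probabilities $1/4$ and $1/5$, and set each target to a uniformly random constant. Let $x,x'$ be two samples from one intervention. Their moments of odd order vanish by symmetry, and
\[
\E[x_1x_2]=\E[x_1'x_2']=\tfrac25,\qquad \E[x_1x_2']=\E[x_1'x_2]=\tfrac1{10},
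\]
\[
\E[x_1x_1']=\tfrac14,\qquad \E[x_2x_2']=\tfrac15+\tfrac45\cdot\tfrac14\cdot\tfrac14=\tfrac14.
\]
The only remaining moment is $\E[x_1x_2x_1'x_2']$. The law of $(x,x')$ is therefore unchanged when the two variables are exchanged. So the mirror-image model with $x_2\to x_1$ produces the same data for every $m$.

\section{Discussion}\label{sec:disc}

We have shown that a discrete causal network can be learned exactly, in nearly quadratic time, from logarithmically many interventions with unknown targets and at most four samples each. Theorem \ref{thm:lower} shows what is lost by pooling the data as in \citet{hegeng}. The record of which samples share an intervention is what makes the search for parents tractable.

The interventions must manipulate many vertices at once, and part 2 of Theorem \ref{thm:lower} shows that this cannot be avoided, under the parity conjecture, when targets are set to constants. We have not optimized the exponents in Theorem \ref{thm:main}, and we have not tested the algorithm by simulation.

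Three questions remain open. For binary variables in Setting I, two samples per intervention are too few and four are enough, but we do not know whether three allow a running time of $2^{O(d)}p^{O(1)}$. For soft interventions, our guarantee needs either the second moments of the design or a causal order. Finally, Lemma \ref{lem:weight} uses causal sufficiency, so latent confounders would require a different way to simulate interventions.

\end{document}
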